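# Euler Characteristic Determines Error-Propagation Regimes in Behavioral Cloning on Curved Surfaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A cloned policy acts on the states produced by its own mistakes. Recent work classified the resulting error growth by curvature sign, for constant curvature and a recurrence with its nonlinear terms removed. We analyze the same model on every closed Riemannian manifold, at any sufficiently small step size $v$, and keep the nonlinear terms. We prove a variable-curvature error recurrence and determine how long tracking lasts under action noise of size $\varepsilon$. On surfaces, inherited error has Lyapunov exponent

$$
-\frac{\pi\chi}{2\,\mathrm{Area}}\,v^2-\frac{\overline{K^2}}{96}\,v^4+O(v^6),
$$

where $\chi$ is the Euler characteristic and $\overline{K^2}$ is the mean squared curvature. Every non-flat surface with $\chi\ge0$ therefore has an error floor of order $\varepsilon$ while tracking lasts. Every surface with $\chi<0$ loses tracking in logarithmic time. Large errors follow a different law: on a non-flat torus the mean tracking time is of order $\varepsilon^{-p_*}$, with an explicit $p_*$ of order $v^2$. In higher dimensions, every non-flat Ricci-flat manifold amplifies error exponentially. On spheres and hyperbolic spaces we also give a recurrence with no remainder.

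## 1 Introduction

Behavioral cloning (BC) fits an expert's actions one decision at a time. In a rollout, the effect of an action error depends on what later steps do to the displacement it creates (Ross & Bagnell, 2010). On a curved state space, that displacement changes even when learner and expert take parallel actions.

Anonymous (2027), hereafter the source paper, studies this effect at constant curvature $\kappa$. Its Theorem 4 states that the tracking error obeys

$$
\mathbb E[e_{t+1}^2\mid e_t]=\beta_{\det}e_t^2+\sigma^2_{\rm noise}\varepsilon^2+O(e_t^3+e_t\varepsilon^2+\varepsilon^3). \tag{1}
$$

Its Corollary 5 discards the remainder and obtains bounded, diffusive or exponential error for positive, zero or negative $\kappa$. This leaves two gaps. The remainder is not controlled over a rollout, and variable curvature is treated only numerically. We ask: *what determines the regime of the actual rollout when curvature varies and changes sign?*

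Substituting the mean curvature into (1) gives the wrong answer. A non-flat torus has mean curvature zero, yet its typical errors contract, and its rare errors end tracking much sooner than diffusion would. The typical growth rate and the growth rates of moments must be computed separately.

Our contributions are:

- **A recurrence and a classification on every closed manifold.** We extend (1) to arbitrary curvature and find the exponent of the mean tracking time of the nonlinear rollout (Theorems 3 and 4). The required irreducibility is derived from holonomy.
- **A topological criterion on surfaces.** The Euler characteristic decides whether a non-flat surface contracts or amplifies error. We also compute the index that governs large errors (Theorem 5).
- **Criteria in higher dimensions.** These settle the sign of the exponent for all Einstein metrics, including Ricci-flat ones (Theorem 6).
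- **An exact form of (1).** At constant curvature, squared chordal error satisfies a linear recurrence at every error size (Proposition 7).

## 2 Related Work

**Compounding error and curvature.** Ross & Bagnell (2010) and Simchowitz et al. (2025) study compounding caused by distribution shift and policy response. Our model, and the separation of inherited from fresh error, come from the source paper. Without noise, the model is the parallel coupling of geodesic random walks. Ollivier (2009), Mangoubi & Smith (2016) and Cheng et al. (2024) estimate such couplings using pointwise curvature bounds. Pascu & Popescu (2015) study Brownian couplings with deterministic distance on model spaces, a continuous-time relative of Proposition 7.

**Stability and topology.** The links between moment stability of linearized stochastic flows, Schrödinger operators and the fundamental group are classical (Li, 1994; Elworthy & Rosenberg, 1996). The operator in Theorem 5(i) and the obstruction in Theorem 6(iv) are discrete-time counterparts of these ideas. Burdzy et al. (2006) use Gauss–Bonnet to prove synchronization of reflected Brownian motions in planar domains with at most one hole. Our torus and Ricci-flat exponents arise at order $v^4$ and vanish in the Brownian limit. To our knowledge they are new.

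**Random products and exit times.** The moment index goes back to Kesten (1973). Rhee et al. (2025) prove polynomial and logarithmic exit-time laws for affine recursions with independent coefficients. Our exit-time estimates adapt the martingale method of Baxendale & Stroock (1988). We also use ideas from extremal $L_p$ norms (Protasov, 2008), invariant subspaces of random products (Furstenberg & Kifer, 1983), and the standard corrector method of homogenization. Our contribution is the geometric analysis that makes these tools apply to every metric and evaluates the resulting exponents.

## 3 Theory

### 3.1 Setup

Let $M$ be a smooth, closed, connected Riemannian manifold of dimension $d\ge2$. Expert and learner start at the same point and evolve by

$$
x_{t+1}=\exp_{x_t}(vu_t),\qquad 
\hat x_{t+1}=\exp_{\hat x_t}\!\big(\Gamma_{x_t\to\hat x_t}(vu_t+\varepsilon z_t)\big).
$$

Here $\Gamma$ is parallel transport along a minimizing geodesic, chosen before $u_t$ and $z_t$ are drawn. Given the past $\mathcal F_t$, the vector $u_t$ is uniform on the unit sphere. Independently, $z_t$ has a fixed bounded rotation-invariant law with $\mathbb E|z_t|^2=1$. This is the source paper's direction-averaged model with policy sensitivity $L=0$.

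Put $e_t=d(x_t,\hat x_t)$. For a small tolerance $r>0$, define the *tracking time* and the *capped error* by

$$
\tau=\inf\{t:e_t\ge r\},\qquad \bar e_t=e_t\mathbf 1_{t<\tau}+r\mathbf 1_{t\ge\tau}.
$$

Up to time $\tau$ we write $y_t=\log_{x_t}\hat x_t$.

Split a tangent space orthogonally into irreducible subspaces for the holonomy group. Parallel transport extends them to subbundles $E\subset TM$, which we call *blocks*. A block is *flat* if the curvature tensor vanishes on it. A non-flat surface has one block. We write $y^E$ for the component of $y$ in $E$.

### 3.2 Two Geometric Lemmas

Along the geodesic $s\mapsto\exp_x(su)$, $0\le s\le v$, let $P$ be parallel transport. Set $Ay=J(v)$, where $J$ is the Jacobi field with $J(0)=y$ and $J'(0)=0$. Set $B=(d\exp_x)_{vu}$.

Let $R_u=R(\cdot,u)u$ be the Jacobi operator, with primes denoting derivatives along the geodesic. Taylor expansion of $J''+R_{\dot\gamma}J=0$ gives $B=P+O(v^2)$ and

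$$
P^{-1}A=I-\frac{v^2}{2}R_u-\frac{v^3}{6}R_u'+\frac{v^4}{24}(R_u^2-R_u'')+O(v^5). \tag{2}
$$

We take $v$ so small that $3v$ is below the injectivity radius and all singular values of $A$ and $B$ lie in $[2/3,3/2]$.

**Lemma 1 (One-Step Expansion).** *The maps $A$ and $B$ preserve each block. For small $|y_t|$ and $\varepsilon$, the vector $y^E_{t+1}$ depends only on $x_t,u_t,y_t^E,\varepsilon z_t^E$, and*

$$
y^E_{t+1}=A_ty_t^E+\varepsilon B_tz_t^E+O(|y_t^E|^2+\varepsilon^2). \tag{3}
$$

*On a flat block, $y^E_{t+1}=P_t(y_t^E+\varepsilon z_t^E)$.*

*Proof.* By de Rham's theorem, the universal cover is a Riemannian product with factors tangent to the blocks. Exponentials, logarithms and parallel transport act factor by factor. In each factor the update is smooth in $(y^E,\varepsilon z^E)$, vanishes at the origin, and has partial derivatives $A$ and $B$ there. Compactness makes the Taylor remainder uniform. A flat factor is Euclidean. ∎

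A *walk* is a finite sequence of geodesic steps of length $v$. Its *product* is $A^{(n)}=A_{n-1}\cdots A_0$. A family of subspaces $Z_x\subset E_x$ is *invariant* if $AZ_x\subset Z_{\exp_x(vu)}$ for all $x,u$. No regularity in $x$ is assumed.

**Lemma 2 (Holonomy Mixes Error Directions).** *There is $v_0(M)>0$ such that the following hold for $0<v<v_0$ and every block $E$.*

*(a) Any two points are joined by a walk, and the only invariant families in $E$ are $0$ and $E$.*

*(b) If $E$ is not flat, the product of some closed walk has, on $E$, either norm below $1$ or spectral radius above $1$.*

Appendix A contains all proofs omitted from this section. From now on, $0<v<v_0$.

### 3.3 Error Recurrence

With expectations taken over the expert's walk, define

$$
\rho_E(p)=\lim_n\Big(\sup_{w\in E,\,|w|=1}\mathbb E|A^{(n)}w|^p\Big)^{1/n},\qquad
\lambda_E=\lim_n\frac1n\,\mathbb E\log\|A^{(n)}|_E\|.
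$$

In the second formula, $x_0$ has the normalized volume distribution. This distribution is stationary because the geodesic flow preserves Liouville measure. Both limits exist by subadditivity.

**Theorem 3 (Variable-Curvature Recurrence).** *For every block $E$ and $p>0$ there is a continuous $p$-homogeneous function $V_p$ on $E$ such that*

$$
V_p(y)\asymp|y|^p,\qquad \mathbb E_uV_p(Ay)=\rho_E(p)V_p(y).
$$

*The function $V_2$ is a quadratic form on each fiber. With $\sigma_E^2(x)=\mathbb E V_2(Bz^E)>0$, for small $e_t$ and $\varepsilon$,*

$$
\mathbb E[V_2(y^E_{t+1})\mid\mathcal F_t]=\rho_E(2)V_2(y^E_t)+\sigma_E^2(x_t)\varepsilon^2+O(e_t^3+\varepsilon^3). \tag{4}
$$

At constant curvature, $V_2=|\cdot|^2$ and $\rho_E(2)=\beta_{\det}$, which recovers (1). The other moments let us control the remainder over a whole rollout.

Put $p_E=\sup\{p\ge0:\rho_E(p)\le1\}$ for a non-flat block and $p_E=2$ for a flat block. The *Lyapunov exponent* and the *moment index* are

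$$
\lambda=\max_E\lambda_E,\qquad p_*=\min_Ep_E\in[0,\infty].
$$

**Theorem 4 (Regimes of the Nonlinear Rollout).** *Fix $p>0$ and then a sufficiently small $r>0$. The following hold as $\varepsilon\to0$. Constants may depend on $M,v,p,r$ and the noise law, but not on $\varepsilon$, time or the initial state.*

*(i) **Error floor.** If $\lambda<0$, then $p_*>0$. If also $p<p_*$, then*

$$
\mathbb E[e_t^p\mid\tau>t]\asymp\varepsilon^p\qquad\text{for all }t\ge1.
$$

*If $\lambda<0$ and $p_*<\infty$, then, with no restriction on $p$,*

$$
\mathbb E\,\bar e_T^{\,p}\asymp\varepsilon^p+\min\{1,T\varepsilon^{p_*}\}\qquad\text{for all }T\ge C\log(1/\varepsilon). \tag{5}
$$

*(ii) **Tracking time.** In every case, $\log\mathbb E\tau/\log(1/\varepsilon)\to p_*$. If $0<p_*<\infty$, then $\mathbb E\tau\asymp\varepsilon^{-p_*}$.*

*(iii) **Amplification.** If $\lambda>0$, then $\tau/\log(1/\varepsilon)\to1/\lambda$ in probability.*

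### 3.4 Main Result: Which Geometries Contract

A bar over a geometric quantity denotes its mean, and $\Delta=\operatorname{div}\nabla$. A flat manifold is diffusive, with $\lambda=0$ and $p_*=2$. The next theorem covers all other surfaces.

**Theorem 5 (Classification of Surfaces).** *Let $M$ be a non-flat closed surface with Gaussian curvature $K$. Then*

$$
\lambda=-\frac{\pi\chi(M)}{2\operatorname{Area}(M)}\,v^2-\frac{\overline{K^2}}{96}\,v^4+O(v^6). \tag{6}
$$

*For all sufficiently small $v$:*

*(i) If $\chi>0$, then $\lambda<0$. If $K\ge0$, then $p_*=\infty$. Otherwise, as $v\to0$, the index $p_*$ tends to the unique $p>0$ at which the lowest eigenvalue $\mu(p)$ of $-\Delta+pK$ vanishes.*

*(ii) If $\chi=0$, then $\lambda<0$. With $h$ solving $\Delta h=K$,*

$$
p_*=\frac{\int K^2}{24\int|\nabla h|^2}\,v^2+O(v^4). \tag{7}
$$

*(iii) If $\chi<0$, then $\lambda>0$.*

*Proof sketch.* The expected change in log error is $-v^2K/4$ to leading order. Measuring error with the weight $e^h$, where $\Delta h=K-\overline K$, replaces $K$ by its mean. A second, direction-dependent weight averages the fourth-order term. When $\chi=0$, the fluctuations of $h(x_t)$ compete with this fourth-order contraction, which gives (7). Appendices A.5 and A.6 give the full argument.

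In case (i), $\mu(2)>0$ gives a mean-square floor for small $v$. If $\mu(2)<0$, then (5) shows that the capped mean-square error exceeds $\varepsilon^2$ by a power of $1/\varepsilon$ after logarithmically many steps.

**Theorem 6 (Higher Dimensions).** *For all sufficiently small $v$:*

*(i) If $\mathrm{Ric}>0$, then $\lambda<0$, and $p_*\to\infty$ as $v\to0$.*

*(ii) If the total scalar curvature is negative, then $\lambda\ge cv^2$ for some $c(M)>0$.*

*(iii) If $M$ is Ricci-flat but not flat, then $\lambda\ge cv^4$ for some $c(M)>0$.*

*(iv) If $\pi_1(M)$ is infinite and no block is flat, then $p_*\le1$.*

### 3.5 Exact Recurrence at Constant Curvature

Write $\mathrm c(s)=\cos(\sqrt\kappa s)$ and $\mathrm s(s)=\sin(\sqrt\kappa s)/(\sqrt\kappa s)$, with the hyperbolic versions for $\kappa<0$. The squared chordal error is $D(e)=2(1-\mathrm c(e))/\kappa=e^2+O(e^4)$.

**Proposition 7 (No Remainder).** *Let $M$ be a sphere or a hyperbolic space of curvature $\kappa$. Fix a vector $a$ of length $v$, and set*

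$$
\alpha=\mathrm c(v)\,\mathbb E\,\mathrm c(|a+\varepsilon z|),\qquad
\gamma=\kappa\,\mathrm s(v)\,\mathbb E\big[\mathrm s(|a+\varepsilon z|)\langle a,a+\varepsilon z\rangle\big].
$$

*For all $v$, $\varepsilon$ and $e_t$,*

$$
\mathbb E[D(e_{t+1})\mid\mathcal F_t]=(\alpha+\gamma/d)\,D(e_t)+2(1-\alpha-\gamma)/\kappa.
$$

*Proof.* Use the standard quadric model. There $\kappa\langle x,\hat x\rangle=\mathrm c(e)$ and $\exp_xa=\mathrm c(|a|)x+\mathrm s(|a|)a$. By rotation invariance, the noise average of the learner's next position is a combination of $\hat x$ and $\Gamma u$ with constant coefficients. Take its inner product with the expert's next position. Terms odd in $u$ average to zero, leaving

$$
\mathbb E[\mathrm c(e_{t+1})\mid\mathcal F_t]=\alpha\,\mathrm c(e_t)+\gamma\,\mathbb E\langle u,\Gamma u\rangle.
$$

If $\theta$ is the angle between $u$ and the connecting geodesic, then $\langle u,\Gamma u\rangle=\sin^2\theta+\mathrm c(e_t)\cos^2\theta$. Substitute $\mathbb E\cos^2\theta=1/d$. ∎

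As $\varepsilon\to0$, the multiplier tends to $\beta_{\det}=1/d+(1-1/d)\mathrm c(v)^2$. For $\kappa>0$ and $0<\sqrt\kappa v<\pi$, this gives $\sup_t\mathbb Ee_t^2=O(\varepsilon^2)$ without a cap. The same bound holds on $\mathrm{SO}(3)$, by lifting to nearest points of the covering sphere at each step. In hyperbolic space, unlimited exponential growth occurs in $\mathbb E D(e_t)$. Geodesic error is at most $t(2v+C\varepsilon)$.

## 4 Examples

**The source paper's torus.** Its Appendix D.2 uses the metric $d\theta^2+f^2d\phi^2$ with $f=3/2+\cos\theta$. Here $K=-f''/f$ and $h=-\log f$. Integration gives $\overline{K^2}=3/\sqrt5-1$ and $\overline{|\nabla h|^2}=1-\sqrt5/3$. Hence

$$
\lambda=-\frac{3/\sqrt5-1}{96}\,v^4+O(v^6),\qquad p_*=\frac{v^2}{8\sqrt5}+O(v^4).
$$

**A floor despite negative curvature.** Take a metric on $\mathbb S^2$ with $K\ge0$ that is flat on an open set. Then $\mu(2)>0$. A small conformal bump supported in that set creates negative curvature and preserves $\mu(2)>0$. The mean-square floor of Theorem 4(i) survives, while the tracking time drops from superpolynomial to polynomial.

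## 5 Discussion and Conclusion

**Scope.** We retain direction averaging and $L=0$. The variable-curvature results fix a small $v$ and then let $\varepsilon\to0$. When $\lambda$ or $p_*$ is close to zero, the asymptotic regime may require very small noise. These results make no claim about recovery after time $\tau$.

**Conclusion.** Under variable curvature, the Lyapunov exponent controls typical error and the moment index controls how long tracking lasts. On a non-flat surface, the sign of the exponent is fixed by topology, while the index depends on how curvature is distributed.

## A Complete Proofs

When a block $E$ is fixed, we omit it from the notation. Its unit sphere bundle is $SE$. We write $\mathcal LF(y)=\mathbb E_uF(Ay)$ and $\|F\|=\sup_{SE}|F|$. By iteration, if $F\asymp|\cdot|^p$, then

$$
\theta_1F\le\mathcal LF\le\theta_2F\quad\Longrightarrow\quad\theta_1\le\rho(p)\le\theta_2. \tag{8}
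$$

### A.1 Proof of Lemma 2

Suppose $d(x,x')\le v$. On the connected geodesic sphere of radius $v$ about $x$, the distance to $x'$ takes a value at most $v$ and a value at least $v$. So two steps join $x$ to $x'$, and walks connect $M$. Since $A$ is invertible, every invariant family has constant dimension.

Fix $o\in M$, and let $\mathcal S_v$ be the set of products on $E_o$ of closed walks at $o$. The maps $G$ with $\operatorname{dist}(G,\mathcal S_v)\to0$ as $v\to0$ form a closed semigroup $\mathcal S$.

This semigroup contains the holonomy group. To see this, follow a piecewise geodesic loop by steps of length $v$, finishing each piece with a two-step detour. There are $O(1/v)$ steps, each with $A=P+O(v^2)$. The boundedly many detours change parallel transport by $o(1)$. The product therefore converges to the loop's holonomy, and such holonomies are dense in the holonomy group.

**(a)** Suppose nontrivial proper invariant families exist along a sequence $v\to0$. A subsequence of their fibers at $o$ converges in a Grassmannian. The limit is preserved by $\mathcal S$, which contradicts irreducibility.

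**(b)** Choose $o,u$ with $R_u|_E\ne0$. By (2), a step along $u$ followed by its reversal has product $I-v^2R_u+O(v^3)$. Repeating this $\lfloor v^{-2}\rfloor$ times shows that $e^{-R_u}\in\mathcal S$.

If $R_u|_E$ has a negative eigenvalue, this map has spectral radius above $1$. Otherwise its holonomy conjugates are contractions that preserve the length only of vectors they fix. By irreducibility they have no common nonzero fixed vector. Finitely many of them already have none, and their product has norm below $1$. Both conditions are open, so they pass to $\mathcal S_v$ for small $v$. ∎

### A.2 Proof of Theorem 3

Let $\mathcal C_p$ consist of the Borel functions $F:E\to[0,\infty)$ such that $\|F\|<\infty$, $F(sy)=|s|^pF(y)$, and $F^{1/\max(p,1)}$ is subadditive on each fiber. This is a convex cone preserved by $\mathcal L$, by Minkowski's inequality when $p\ge1$. Within a fiber,

$$
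|F(y)-F(y')|\le C_p\|F\|\,(|y|+|y'|)^{p-p\wedge1}\,|y-y'|^{p\wedge1}. \tag{9}
$$

**Lemma 8 (Two-Step Smoothing).** *The family $\{\mathcal L^2F:F\in\mathcal C_p,\ \|F\|\le1\}$ is equicontinuous on $SE$. From each starting point $x$, the law of $x_2$ is absolutely continuous. For bounded Borel $f$, the function $x\mapsto\mathbb E_xf(x_2)$ is continuous.*

*Proof.* Use a local frame near $x$, transported along the first step, to describe two steps by $\omega=(\omega_0,\omega_1)\in(\mathbb S^{d-1})^2$.

Varying $\omega_1$ moves $x_2$ in all directions orthogonal to the final velocity. Varying $\omega_0$ moves $x_1$ in all directions orthogonal to the incoming velocity. If $\omega_1\ne\pm\omega_0$, one of these directions has a nonzero component along the second geodesic. That component is conserved in a variation through unit-speed geodesics. Thus $\omega\mapsto x_2$ is a submersion off a closed null set, which proves absolute continuity.

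Discard a neighborhood of that null set of arbitrarily small measure, and take a finite partition of unity on the rest. On each piece, the implicit function theorem gives coordinates $(x_2,\zeta)$ for $\omega$ that depend smoothly on $x$ near a given point. The piece contributes

$$
\int F\big(A^{(2)}(x,x_2,\zeta)y\big)\,k(x,x_2,\zeta)\,dx_2\,d\zeta
$$

to $\mathcal L^2F(y)$, with $k$ continuous and compactly supported in $(x_2,\zeta)$. For fixed $(x_2,\zeta)$, the argument of $F$ stays in one fiber as $(x,y)$ varies. So (9) gives equicontinuity. The same formula with $f(x_2)$ proves the last claim. ∎

For $s>\rho=\rho(p)$, put $H_s=\sum_{n\ge0}s^{-n}\mathcal L^n|\cdot|^p$. This is a continuous element of $\mathcal C_p$, and

$$
\mathcal LH_s=s(H_s-|\cdot|^p)\le s(1-1/\|H_s\|)H_s.
$$

Since $\rho>0$, (8) forces $\|H_s\|\to\infty$ as $s\downarrow\rho$. The normalized functions $F_s=H_s/\|H_s\|$ therefore satisfy $F_s=s^{-2}\mathcal L^2F_s+o(1)$ on $SE$. By Lemma 8 and Arzelà–Ascoli, a subsequence converges to a continuous $V_p\in\mathcal C_p$ with $\|V_p\|=1$ and $\mathcal LV_p=\rho V_p$.

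The zeros of $V_p$ form a subspace in each fiber. The eigenvalue equation and continuity make this family invariant. It is not all of $E$, so Lemma 2(a) shows that it is $0$. Hence $V_p\asymp|\cdot|^p$, and

$$
\mathbb E|A^{(n)}y|^p\asymp\rho(p)^n|y|^p\qquad\text{uniformly in }n,y. \tag{10}
$$

For $p=2$, every function in the construction is a fiberwise quadratic form. Insert (3) into $V_2$. The leading cross term has mean zero, which gives (4). ∎

### A.3 The Lyapunov Exponent and the Moment Index

**Lemma 9 (Uniform Growth).** *Uniformly in $w\in SE$, we have $n^{-1}\mathbb E\log|A^{(n)}w|\to\lambda_E$.*

*Proof.* The expert's walk is ergodic for volume. Indeed, a bounded harmonic function has a continuous version by Lemma 8. That version is constant by the maximum principle and Lemma 2(a).

Oseledets' theorem now gives, for almost every starting point and path, a measurable proper subspace $S$ outside which $n^{-1}\log|A^{(n)}y|\to\lambda_E$. For $y\neq0$, let $U(y)$ be the probability of this convergence. Put $W(y)=\mathbb E\operatorname{dist}(y,S)$, with $W=0$ over a Borel null set containing the exceptional starting points. Then $W\in\mathcal C_1$ and $W(y)\le|y|U(y)$.

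The Markov property gives $U(y)=\mathbb EU(A^{(n)}y)$. Since $\|A\|\le2$,

$$
W^*(y):=\sum_{n\ge2}4^{-n}\mathcal L^nW(y)\le|y|U(y).
$$

By Lemma 8, $W^*$ is continuous. It is not identically zero, because $W$ is nonzero on almost every fiber, $x_2$ has an absolutely continuous law, and $A^{(2)}$ is invertible. Its zero subspaces are invariant because $\mathcal LW^*\le4W^*$. Lemma 2(a) therefore gives $\inf U>0$.

By Lévy's zero–one law, $U(A^{(n)}y)$ tends almost surely to the indicator of the convergence event. Thus $U\equiv1$.

Put $f_n(w)=\mathbb E\log|A^{(n)}w|$. Every stationary law $\nu$ of the Feller chain $w\mapsto Aw/|Aw|$ satisfies $\int f_1\,d\nu=\int(f_n/n)\,d\nu$. By bounded convergence, this equals $\lambda_E$. If uniform convergence failed, a weak limit of time-averaged laws of the chain would be stationary with a different integral. ∎

For fixed $n$, the variable $\log|A^{(n)}w|$ is bounded. Expanding the exponential shows that, for each $\eta>0$, there is $n$ such that for all small $q>0$,

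$$
\mathbb E|A^{(n)}w|^{\pm q}\le e^{qn(\pm\lambda_E+\eta)}\qquad(w\in SE). \tag{11}
$$

**Lemma 10 (No Degenerate Case).** *Let $E$ be non-flat. If $\lambda_E<0$, then $p_E>0$ and $\rho<1$ on $(0,p_E)$. If also $p_E<\infty$, then $\rho(p_E)=1$ and $\rho>1$ beyond $p_E$. If $\lambda_E\ge0$, then $\rho(p)>1$ for all $p>0$.*

*Proof.* The function $\log\rho$ is finite, vanishes at $0$, and is convex by Hölder's inequality. Together with (11), this proves the claims for $\lambda_E<0$.

If $\lambda_E\ge0$, Jensen's inequality gives $\rho\ge1$. Suppose $\rho(2p)=1$ for some $p>0$. Then $\rho(p)=1$ too. Let $y\ne0$ maximize $V_p^2/V_{2p}$, with maximum $m$. We have

$$
V_p(y)^2\le\mathcal L(V_p^2)(y)\le m\,\mathcal LV_{2p}(y)=V_p(y)^2.
$$

Equality and continuity imply that, for every $u$, $V_p(Ay)=V_p(y)$ and $Ay$ is again a maximizer. So the orbit of $y$ under all walks is bounded above and away from zero. It meets every fiber.

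Vectors with bounded orbits form an invariant family, which is now nonzero. By Lemma 2(a), all orbits are bounded. These conclusions exclude both alternatives in Lemma 2(b). ∎

### A.4 Proof of Theorem 4

By Lemma 1, each $y^E_t$, together with its base point, is a Markov chain. Run it by its own recursion until the first time $\tau_r^E$ at which $|y^E|\ge r$. Then

$$
\min_E\tau^E_{r/\sqrt d}\le\tau\le\min_E\tau^E_r. \tag{12}
$$

Let $\mathcal P$ denote the transition operator. The *annulus* is the set $N\varepsilon\le|y|<r$, and $\sigma$ is its exit time. Take $N$ large and $r$ small. By (3), a step from the annulus multiplies $|y|$ by a factor in $[1/2,2]$. A step from $|y|<N\varepsilon$ ends below $2N\varepsilon$.

**Step 1 (Drift).** Equations (3) and (9) give, on the annulus,

$$
|\mathcal PV_q-\rho(q)V_q|\le C_q|y|^q\big(|y|^{q\wedge1}+(\varepsilon/|y|)^{q\wedge1}\big), \tag{13}
$$

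with $C_q$ independent of $N$ and $r$. Consequently, for each $\theta>\rho(q)$, on a ball whose radius does not depend on $\varepsilon$,

$$
\mathcal PV_q\le\theta V_q+C\varepsilon^q. \tag{14}
$$

**Step 2 (Floor).** Let $\lambda<0$. No block is flat, and $p_*>0$ by Lemma 10. Fix $0<q<p_*$, and let $V$ be the sum over blocks of $V_q(y^E)$. It satisfies (14) with some $\theta<1$.

Put $m_t=\mathbb E[V(y_t)\mid\tau>t]$. Markov's inequality bounds the conditional probability of failure at the next step by $C'(\theta m_t+C\varepsilon^q)$. Whenever this is below $1$,

$$
m_{t+1}\le\frac{\theta m_t+C\varepsilon^q}{1-C'(\theta m_t+C\varepsilon^q)}.
$$

For small $\varepsilon$, induction gives $m_t\le2C\varepsilon^q/(1-\theta)$ for all $t$.

Given $\tau>t$, we therefore have $e_t\le C''\varepsilon$ with probability at least $1/2$. On that event, (3) and the symmetry $z_t\mapsto-z_t$ give $c\varepsilon\le e_{t+1}<r$ with probability bounded below. Hence

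$$
\mathbb P(e_t\ge c\varepsilon\mid\tau>t)\ge c\qquad(t\ge1). \tag{15}
$$

Taking $q=p$ when $p<p_*$ proves the floor in (i).

**Step 3 (Leaving the noise scale).** Let $E$ be non-flat with $p_E<\infty$, and fix any $N'$. We claim that, from $|y|<N'\varepsilon$, the chain reaches $N'\varepsilon$ within a bounded number of steps with probability bounded below. Both bounds are uniform in small $\varepsilon$.

Choose $q>\max(1,p_E)$. Let $Y_0=y$ and $Y_{t+1}=A_tY_t+\varepsilon B_tz_t^E$. Convexity, the symmetry of $z_0$, and (10) give

$$
\mathbb E|Y_{n+1}|^q\ge\varepsilon^q\,\mathbb E|A_n\cdots A_1B_0z_0^E|^q\ge c\varepsilon^q\rho(q)^n.
$$

Fix $n$ so that this exceeds $(3N'\varepsilon)^q$. Since $|Y_{n+1}|\le C_n\varepsilon$, the event $|Y_{n+1}|\ge2N'\varepsilon$ has probability bounded below. By (3), $|y_{n+1}-Y_{n+1}|\le C_n\varepsilon^2$. This proves the claim.

A *trial* starts below $N\varepsilon$, runs until $|y|\ge N'\varepsilon$, and then runs until the chain leaves the annulus. We take $N'$ much larger than $N$. By the claim, the duration of the first phase has a uniform exponential tail.

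**Step 4 (Barriers).** Let $E$ be non-flat with $a=p_E\in(0,\infty)$. Set $b=(a\wedge1)/2$ and

$$
U=V_{a+b}-\varepsilon^bV_{a-b},\qquad F_\pm=V_a\pm U.
$$

Since $\rho(a-b)<1=\rho(a)<\rho(a+b)$, (13) gives, on the annulus,

$$
\mathcal PU-U\ge c|y|^a\big(|y|^b+(\varepsilon/|y|)^b\big),\qquad
|\mathcal PV_a-V_a|\le C|y|^a\big(|y|^{2b}+(\varepsilon/|y|)^{2b}\big).
$$

For large $N$ and small $r$, it follows that $\mathcal PF_+\ge F_+$ and $\mathcal PF_-\le F_-$ there. Also $V_a/2\le F_\pm\le2V_a$ on $N\varepsilon/2\le|y|\le2r$.

The function $G=F_-\mathbf 1_{|y|\ge N\varepsilon}$ satisfies $\mathcal PG\le G+C\varepsilon^a$ throughout $|y|<r$. Thus, for $T\ge1$ and every stopping time $\varsigma\le\tau^E_r$,

$$
\mathbb E|y^E_{T\wedge\varsigma}|^a\le CT\varepsilon^a. \tag{16}
$$

By (14), this bound also holds for any non-flat block and any $0<a<p_E$, provided $r$ is small enough.

**Step 5 (Counting trials).** Keep $a=p_E$ as in Step 4. The second phase of a trial starts with $N'\varepsilon\le|y|\le2N'\varepsilon$. Its duration has a uniform exponential tail, because $\mathcal PV_{a-b}\le\theta V_{a-b}$ on the annulus with $\theta<1$.

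Let $\pi$ be its probability of exiting outward. Optional stopping for $F_-$ gives $\pi\le C\varepsilon^a$. For $F_+$ it gives

$$
c(N'\varepsilon)^a\le C(N\varepsilon)^a+C\pi.
$$

So $\pi\asymp\varepsilon^a$ once $N'/N$ is large. These bounds hold conditionally on all earlier trials. The expected number of trials is $O(\varepsilon^{-a})$, and hence $\mathbb E\tau_r^E\le C\varepsilon^{-a}$.

Trial $k$ takes place and starts by time $T/2$ with probability at least $1-C(k-1)(\varepsilon^a+1/T)$. This is at least $1/2$ for $k\le1+c\min(T,\varepsilon^{-a})$. Given its start, the trial exits outward within $T/2$ steps with probability at least $c\varepsilon^a-Ce^{-cT}$. Summing these disjoint events gives

$$
\mathbb P(\tau_r^E\le T)\ge c\min\{1,T\varepsilon^a\}\qquad(T\ge C\log(1/\varepsilon)). \tag{17}
$$

**Step 6 (Positive index).** On a flat block, $|y_t^E|^2-t\varepsilon^2\operatorname{rank}(E)/d$ is a martingale. Thus $\mathbb E\tau^E_r\le C\varepsilon^{-2}$ and $\mathbb P(\tau^E_r\le T)\le CT\varepsilon^2$.

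If $0<p_*<\infty$, combine this with (12) and (16) to get $\mathbb P(\tau\le T)\le CT\varepsilon^{p_*}$. Hence $\mathbb E\tau\ge c\varepsilon^{-p_*}$. A block attaining $p_*$ gives the matching upper bound. If $p_*=\infty$, the same lower bound holds with every finite exponent, since shrinking $r$ only decreases $\tau$.

The lower bound in (5) follows from (15) and (17). For $p<p_*$, the upper bound follows from Step 2 and the bound on $\mathbb P(\tau\le T)$. For $p\ge p_*$, use $\bar e_T^{\,p}\le C\min\{1,|y_{T\wedge\tau}|^{p_*}\}$ and (16).

**Step 7 (Index zero).** Take a block with $p_E=0$, and let $0<q\le1$. By (13), $\mathcal PV_q\ge\theta V_q$ with $\theta>1$ on an annulus of some outer radius $r_q$. The submartingale $\theta^{-(t\wedge\sigma)}V_q(y_{t\wedge\sigma})$, started at $y$, gives

$$
c|y|^q\le C(N\varepsilon)^q+C\,\mathbb P(\text{outward exit by time }n)+C\theta^{-n}.
$$

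With Step 3, this shows that from any state the chain reaches $r_q$ within $C\log(1/\varepsilon)$ steps with probability at least $c\varepsilon^q$.

Take $r\le r_1$. The same inequality with exponent $1$ shows that the chain then reaches $r$ in bounded time with probability bounded below. Hence $\mathbb E\tau\le C_q\varepsilon^{-q}\log(1/\varepsilon)$ for every small $q$. This completes (ii).

**Step 8 (Amplification).** Let $\lambda>0$ and $0<\eta\le\lambda/4$. By (11), inequality (14) holds in every block for a small $q$ with $\theta=e^{q(\lambda+2\eta)}$. Stop on leaving its ball of validity, taken inside radius $r$. This gives $\mathbb P(\tau\le T)\le C\varepsilon^q\theta^T$. So $\tau\ge\log(1/\varepsilon)/(\lambda+3\eta)$ with probability tending to one.

For the upper bound, take a block with $\lambda_E=\lambda$. With $n,q$ from (11), put

$$
W=\sum_{j=0}^{n-1}e^{qj(\lambda-\eta)}\mathcal L^j|\cdot|^{-q}.
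$$

Then $\mathcal LW\le e^{-q(\lambda-\eta)}W$. The function $W$ is continuous, positive and homogeneous away from zero. By (3), $\mathcal PW\le\vartheta W$ on an annulus of some outer radius $r(\eta)$, where $\vartheta=e^{-q(\lambda-2\eta)}$. Optional stopping gives

$$
\mathbb E[\vartheta^{-\sigma};\text{inward exit}]\le C(N\varepsilon/|y|)^q,\qquad
\mathbb E\,\vartheta^{-\sigma}\le C|y|^{-q}. \tag{18}
$$

For large $N'$, the expected number of trials needed to reach $r(\eta)$ is at most two. The first phases and the second phases that exit inward have bounded expected total duration. With probability tending to one, no second phase lasts longer than $\log(1/\varepsilon)/(\lambda-3\eta)$.

Finally, take $r\le r(\lambda/4)$. Applying (18) with parameter $\lambda/4$ shows that the remaining time from $r(\eta)$ to $r$ is bounded in probability. Letting $\eta\downarrow0$ proves (iii). ∎

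### A.5 The Fourth-Order Exponent

**Proposition 11.** *Suppose $\mathrm{Ric}=k\,g$ for a function $k$, where $g$ is the metric. Let $E$ be a block of rank $m$ on whose unit spheres holonomy acts transitively. Then*

$$
\lambda_E=-\frac{\overline k}{2d}v^2+\frac{2(m-1)\,\overline{\operatorname{tr}_ER_u^2}-3\,\overline{(\operatorname{tr}_ER_u)^2}}{12m(m+2)}\,v^4+O(v^6), \tag{19}
$$

*where the means in the second term are over $(x,u)$ in the unit tangent bundle.*

*Proof.* A step depends smoothly on $vu$. Averages over $u$ are therefore smooth even functions of $v$. Since $\mathbb E_uR_u=(k/d)I$, equation (2) gives, for $w\in SE$,

$$
\mathbb E_u\log|Aw|=-\frac{v^2}{2d}k+v^4T(w)+O(v^6),
$$

where

$$
T(w)=\mathbb E_u\Big[\tfrac16|R_uw|^2-\tfrac14\langle R_uw,w\rangle^2-\tfrac1{24}\langle R_u''w,w\rangle\Big].
$$

Averaging the last term over $w$ produces a derivative of $\operatorname{tr}_ER_u$ along the geodesic flow. Its Liouville mean is zero. For symmetric $S$,

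$$
\mathbb E_w|Sw|^2=\frac{\operatorname{tr}S^2}{m},\qquad
\mathbb E_w\langle Sw,w\rangle^2=\frac{(\operatorname{tr}S)^2+2\operatorname{tr}S^2}{m(m+2)}.
$$

Thus $\overline T$ is the coefficient of $v^4$ in (19). It remains to justify averaging over $SE$.

Put $w^+=Aw/|Aw|$. By (2),

$$
P^{-1}w^+=w-\tfrac{v^2}{2}\big(R_uw-\langle R_uw,w\rangle w\big)+O(v^3).
$$

The $v^2$ term has mean zero in $u$. So, for smooth $f$ on $SE$,

$$
\mathbb E_uf(w^+)-f(w)=\frac{v^2}{2d}\Delta_Hf(w)+O(v^4), \tag{20}
$$

where $\Delta_H$ is the horizontal Laplacian.

Solve $\Delta h=k-\overline k$, and regard $h$ as a function on $SE$. Its mean increment is $v^2(k-\overline k)/(2d)+v^4h_4(x)+O(v^6)$ for some smooth $h_4$. Stationarity of volume gives $\overline{h_4}=0$.

The mean-zero function $\overline T-T-h_4$ is the restriction to $SE$ of a smooth quartic form, after multiplying lower-degree terms by powers of $|w|^2$. On such forms, $\Delta_H$ is the connection Laplacian of $\operatorname{Sym}^4E^*$. It is elliptic and self-adjoint, and its kernel consists of parallel tensors.

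Hence $\overline T-T-h_4=\Delta_Hf/(2d)+T_0$, with $f$ smooth and $T_0$ parallel. Transitivity makes $T_0$ constant on $SE$. Taking means shows that this constant is zero.

Set $\psi=h+v^2f$ and $X=\log|Aw|+\psi(w^+)-\psi(w)$. The expansions above give, uniformly in $w$,

$$
\mathbb E_uX=-\frac{\overline k}{2d}v^2+\overline T\,v^4+O(v^6). \tag{21}
$$

Sum (21) along the chain. The bounded function $\psi$ telescopes, and Lemma 9 gives (19). ∎

### A.6 Proof of Theorem 5

A non-flat surface has restricted holonomy $\mathrm{SO}(2)$. Apply Proposition 11 with $m=d=2$, $k=\operatorname{tr}R_u=K$ and $\operatorname{tr}R_u^2=K^2$. Gauss–Bonnet gives (6), and with it all three signs of $\lambda$.

**Positive Euler characteristic.** If $K\ge0$, the normal Jacobi factor lies in $(0,1]$ for small $v$. Then $\|A\|\le1$, so $p_*=\infty$.

Otherwise $K<0$ on an open set. The function $\mu$ is concave, being an infimum of affine Rayleigh quotients. It satisfies $\mu(0)=0$ and $\mu'(0)=\overline K>0$. A test function supported where $K<0$ shows that $\mu(p)\to-\infty$. Thus $\mu$ has a unique positive zero and changes sign there.

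Let $\varphi>0$ be the ground state of $-\Delta+pK$, and put $F(y)=\varphi(x)|y|^p$. By (2),

$$
\frac{\mathcal LF}{F}=1+\frac{v^2}{4}\Big(\frac{\Delta\varphi}{\varphi}-pK\Big)+O(v^3)=1-\frac{v^2}{4}\mu(p)+O(v^3).
$$

Applying (8) at fixed values of $p$ on both sides of the zero proves (i).

**Zero Euler characteristic.** Use $\psi$ and $X$ from (21). Since $X=v\langle\nabla h,u\rangle+O(v^2)$, evenness gives

$$
\mathbb E_uX=-\frac{\overline{K^2}}{96}v^4+O(v^6),\qquad
\mathbb E_uX^2=\frac{v^2}{2}|\nabla h|^2+O(v^4).
$$

Solve $\Delta\phi=\overline{|\nabla h|^2}-|\nabla h|^2$. For $p=qv^2$, set

$$
F(y)=|y|^p\exp\big(p\,\psi(y/|y|)+p^2\phi(x)\big).
$$

Then $\mathcal LF/F=\mathbb E_ue^Z$, where $Z=pX+p^2(\phi(x_1)-\phi(x))=O(v^3)$. Expanding to second order in $Z$ gives, uniformly for bounded $q$,

$$
\begin{aligned}
\frac{\mathcal LF}{F}
&=1+v^6\Big[-\frac q{96}\overline{K^2}+\frac{q^2}{4}\big(\Delta\phi+|\nabla h|^2\big)\Big]+O(v^8)\\
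&=1+\frac{qv^6}{96}\Big[24q\,\overline{|\nabla h|^2}-\overline{K^2}\Big]+O(v^8).
\end{aligned}
$$

By (8), $\rho(qv^2)$ has the same expansion. It crosses $1$ within $O(v^2)$ of $q=\overline{K^2}/(24\overline{|\nabla h|^2})$. Lemma 10 now gives (7). ∎

### A.7 Proof of Theorem 6

**(i)** For fixed $p>0$ and unit $w$, equation (2) gives

$$
\mathbb E_u|Aw|^p=1-\frac{pv^2}{2d}\mathrm{Ric}(w,w)+O(v^3).
$$

This is uniformly below $1$ for small $v$. No block is flat, so $\lambda<0$ and $p_*\ge p$.

**(ii)** Use $\|A^{(n)}\|^d\ge|\det A^{(n)}|$ and stationarity of volume. By (2),

$$
\lambda\ge\frac1d\,\overline{\log|\det A|}=-\frac{v^2}{2d^2}\overline{\mathrm{Scal}}+O(v^3).
$$

**(iii)** Pass to a finite cover whose holonomy does not permute the non-flat de Rham factors. This leaves $\lambda$ unchanged. Choose one such factor as the block $E$.

The Berger–Simons theorem states that an irreducible restricted holonomy group is transitive on the unit sphere unless the metric is locally symmetric (Simons, 1962). A Ricci-flat locally symmetric metric is flat. So Proposition 11 applies, with $k=0$ and $\operatorname{tr}_ER_u=0$:

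$$
\lambda\ge\lambda_E=\frac{m-1}{6m(m+2)}\,\overline{\operatorname{tr}_ER_u^2}\;v^4+O(v^6).
$$

The coefficient is positive because $E$ is not flat.

**(iv)** We adapt the Bonnet–Myers argument of Ollivier (2009). The universal cover is noncompact, so it contains a minimizing geodesic of any length $\ell$.

Draw a uniform action of length $v$ at one end of this curve. Transport it in parallel along the curve, and move every point by its action. Repeat $n$ times, always transporting along the current curve. Each point performs the expert's walk, and the curve's tangent there is multiplied by $A^{(n)}$.

Each endpoint moves by at most $nv$. Taking expected lengths gives

$$
\ell-2nv\le\ell\sup_{|w|=1}\mathbb E|A^{(n)}w|.
$$

Let $\ell\to\infty$ and then $n\to\infty$. Some block has $\rho_E(1)\ge1$. It is non-flat by assumption, so Lemma 10 gives $p_E\le1$. ∎
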